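# Exact Conic Reformulation and Optimal Approximation of Unimodal Distributionally Robust Beamforming in D2D Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** – We study the device-to-device (D2D) relay model of Gong, Wu, So, and Huang. In this model, excessive interference at a cellular user must be unlikely under every channel distribution that is $\alpha$-unimodal about the origin and has prescribed first and second moments. Those authors bounded the worst-case violation probability from above and searched for a beamformer heuristically. Assuming nondegenerate moments, we prove that their bound is exact and that, for every real $\alpha>0$, the chance constraint is convex in the relay powers. It is equivalent to two linear matrix inequalities, one linear inequality, and one power-cone inequality. When the source-relay channel is known, one conic program followed by rounding gives a feasible beamformer with at least $\pi/4$ of the optimal signal-to-noise ratio (SNR) in expectation. The program yields an optimal beamformer if there are at most three relays or the relay-destination channels are uncorrelated. In general, with the numbers of relays and cellular users part of the input, improving on $\pi/4$ is NP-hard. When the source-relay channel is only known to lie in a ball, we obtain a polynomial-time approximation scheme for uncorrelated relay-destination channels. A two-relay example shows that the earlier heuristic can lose an unbounded factor in SNR.

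**Index Terms** – Distributional uncertainty, unimodality, chance constraint, robust beamforming, D2D relay network

## I. Introduction

D2D relays that reuse cellular spectrum must limit their interference to the cellular user equipment (CUE), although they rarely know the channels to the CUE. A distributionally robust design protects the CUE against every channel distribution that fits the available statistics. If only two moments are given, the resulting quadratic chance constraint has an exact semidefinite form [2], [3]. Its worst-case distributions are discrete, however, and the design is conservative.

Gong, Wu, So, and Huang [1] reduced this conservatism by requiring the distribution to be $\alpha$-unimodal. Their main result bounds the violation probability by an optimization problem, which is a semidefinite program (SDP) when $\alpha\ge2$ is an integer and the beamformer is fixed [1, Props. 5 and 6]. Letting the beamformer vary leads to a non-convex bilevel problem. They handled it by retuning the probability target of the moment-only design, with no guarantee on the SNR.

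Related work falls into three groups. For *linear events*, Van Parys, Goulart, and Kuhn [5] computed the worst-case probability of leaving a fixed polyhedron. Li, Jiang, and Mathieu [6] expressed a linear chance constraint by infinitely many second-order cone constraints. For *quadratic events* $\mathbf z^H\mathbf\Lambda\mathbf z\ge\phi$, Gauss-type bounds were given by Dharmadhikari and Joag-Dev [7], Stellato [8], and Shang et al. [9]; Bedin [10] surveys them and gives a direct proof for star-unimodal distributions. These bounds use only $\mathbb E[\mathbf z^H\mathbf\Lambda\mathbf z]$. They are sharp when the mean equals the mode [8], but they can be very loose when a nonzero mean is prescribed (see Section IV). For *relay design* under per-relay power limits, semidefinite relaxation is exact for up to three relays [11], and the general problem is NP-hard [12]. Safe approximations for Gaussian errors in both hops appear in [13]. To our knowledge, no exact convex form of the constraint in [1] was known for a general mean.

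Throughout, the mode is the origin, as in [1], and the moments are nondegenerate in the sense of (2) below. Our contributions are as follows:

1) *Exact convex reformulation:* For every real $\alpha>0$, every admissible mean, and every Hermitian $\mathbf\Lambda$, we give a conic representation of the chance constraint that is jointly convex in $\mathbf\Lambda$ and the threshold $\phi>0$ (Theorem 1). It also shows that the bound of [1] is exact.

2) *The approximation threshold for a known source-relay channel:* One conic program approximates the optimal SNR within $\pi/4$ for any number of CUE. No larger constant is possible in general unless P = NP. The program is exact for at most three relays and for uncorrelated relay-destination channels (Theorem 2).

3) *Guarantees under uncertainty in both hops:* If the source-relay channel lies in a ball and the relay-destination channels are uncorrelated, then a $(1-\varepsilon)$-optimal beamformer can be found in polynomial time for each fixed $\varepsilon>0$. For correlated channels, we prove a ratio that tends to $\pi/4$ as $\varepsilon$ and the radius of the ball tend to zero, provided the nominal channel has no zero entry (Theorem 3).

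Section II describes the model, and Section III states the results. Section IV compares them with the algorithm of [1], and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Setup and Preliminaries

### A. Signal Model

A source reaches its destination through $N$ amplify-and-forward relays with weights $\mathbf w\in\mathbb C^N$. The source-relay channel is $\mathbf h$, the relay-destination channel is $\mathbf g$, and the channel from the relays to CUE $k\in\{1,\dots,K\}$ is $\mathbf z_k$. We write $\circ$ for the Hadamard product, $\mathrm D(\cdot)$ for the diagonal matrix with a given diagonal, and $\mathbf e_n$ for the $n$-th unit vector. Put

$$p_n=|w_n|^2,\qquad c_n(\mathbf h)=1+|h_n|^2,\qquad \mathbf S_{\mathbf g}=\mathbb E[\mathbf g\mathbf g^H],\qquad b_n=[\mathbf S_{\mathbf g}]_{nn}.$$

The relays use total power $\mathbf c(\mathbf h)^T\mathbf p$ and cause interference $\mathbf z_k^H\mathrm D(\mathbf c(\mathbf h)\circ\mathbf p)\mathbf z_k$ at CUE $k$. As in [1, (5a)], the SNR is the ratio of mean signal power to mean noise power:

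$$\gamma(\mathbf w,\mathbf h)=\frac{\mathbf w^H\mathbf A(\mathbf h)\mathbf w}{1+\mathbf b^T\mathbf p},\qquad \mathbf A(\mathbf h)=\mathrm D(\mathbf h)^H\mathbf S_{\mathbf g}\mathrm D(\mathbf h).\tag{1}$$

We call $\mathbf S_{\mathbf g}$ *aligned* if there are unit-modulus numbers $\omega_n$ such that $\omega_i^*[\mathbf S_{\mathbf g}]_{ij}\omega_j=|[\mathbf S_{\mathbf g}]_{ij}|$ for all $i,j$. This holds whenever the entries of $\mathbf g$ are uncorrelated: take $\omega_n$ to be the phase factor of $\mathbb E g_n$.

### B. Distributional Uncertainty and Unimodality

We omit the index $k$ when discussing one CUE.

**Definition 1** ([4]; see also [1, Prop. 3]): *Let $\alpha>0$. A random vector $\mathbf z$ is $\alpha$-unimodal about the origin if it is distributed as $T\mathbf x$, where $\mathbf x$ is a random vector, $T$ is independent of $\mathbf x$, and $\Pr(T\le t)=t^\alpha$ on $[0,1]$.*

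Let $\mathcal P^\alpha$ be the set of such distributions with $\mathbb E\mathbf z=\mathbf u$ and $\mathbb E[\mathbf z\mathbf z^H]=\mathbf S$. Put $\theta=\alpha/(\alpha+2)$. Since $\mathbb ET=\alpha/(\alpha+1)$ and $\mathbb ET^2=\theta$, the moment conditions say that $\mathbf x$ has the moment matrix

$$\mathbf\Sigma=\begin{bmatrix}\bar{\mathbf S}&\bar{\mathbf u}\\ \bar{\mathbf u}^H&1\end{bmatrix},\qquad \bar{\mathbf u}=\frac{\alpha+1}{\alpha}\mathbf u,\qquad \bar{\mathbf S}=\frac{\mathbf S}{\theta}.$$

Hence $\mathcal P^\alpha$ is nonempty exactly when $\mathbf\Sigma\succeq\mathbf0$. We assume for every CUE that

$$\mathbf\Sigma\succ\mathbf 0.\tag{2}$$

For a Hermitian $\mathbf\Lambda$ and $\phi>0$, conditioning on $\mathbf x$ gives the worst-case violation probability

$$B(\mathbf\Lambda,\phi)\triangleq\sup_{\mathbb P\in\mathcal P^\alpha}\mathbb P(\mathbf z^H\mathbf\Lambda\mathbf z\ge\phi)=\sup_{\mathbf x}\ \mathbb E f(\mathbf x^H\mathbf\Lambda\mathbf x/\phi).\tag{3}$$

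Here $f(r)=1-r^{-\alpha/2}$ for $r\ge1$ and $f(r)=0$ otherwise. The last supremum is over all $\mathbf x$ with moment matrix $\mathbf\Sigma$.

### C. Design Problems

Fix a probability target $\eta\in(0,1)$, a power budget $\bar p>0$, and thresholds $\phi_k>0$. For a known $\mathbf h$, the design problem [1, (5)] is

$$\text{(P1)}:\quad \max_{\mathbf w}\ \gamma(\mathbf w,\mathbf h)\quad\text{s.t.}\quad \mathbf c(\mathbf h)^T\mathbf p\le\bar p,\qquad B_k\big(\mathrm D(\mathbf c(\mathbf h)\circ\mathbf p),\phi_k\big)\le\eta\quad\forall k.$$

Suppose instead that $\mathbf h$ is only known to lie in $\mathbb U=\{\mathbf h:\|\mathbf h-\bar{\mathbf h}\|\le\delta\}$, where $\delta>0$. Then problem (P2), which is [1, (20)], maximizes $\min_{\mathbf h\in\mathbb U}\gamma(\mathbf w,\mathbf h)$ subject to the constraints of (P1) for all $\mathbf h\in\mathbb U$.

In statements about running time, convex programs are understood to be solved to a prescribed accuracy.

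## III. Robust Relay Beamforming: Exact Formulations and Guarantees

### A. An Exact Convex Form of the Interference Constraint

Define

$$\mathcal Z=\left\{\mathbf Z=\begin{bmatrix}\mathbf Y&\mathbf y_0\\ \mathbf y_0^H&\lambda\end{bmatrix}:\ \mathbf 0\preceq\mathbf Z\preceq\mathbf\Sigma\right\},\qquad \psi(\lambda)=\lambda\Big(1-\frac\eta\lambda\Big)^{-2/\alpha}\quad(\lambda>\eta).$$

**Theorem 1:** *Let $\alpha>0$, $\eta\in(0,1)$, and $\phi>0$. Let $\mathbf\Lambda$ be Hermitian, and assume (2). The following are equivalent:*

*(i) $B(\mathbf\Lambda,\phi)\le\eta$.*

*(ii) $\mathrm{Tr}(\mathbf\Lambda\mathbf Y)\le\phi\,\psi(\lambda)$ for every $\mathbf Z\in\mathcal Z$ with $\lambda>\eta$.*

*(iii) There exist a Hermitian matrix $\mathbf M$ and scalars $\nu\ge0$ and $s$ such that*

$$\mathbf M\succeq\mathbf 0,\qquad \mathbf M\succeq\begin{bmatrix}\mathbf\Lambda&\mathbf 0\\ \mathbf 0&\nu-s\end{bmatrix},\qquad \mathrm{Tr}(\mathbf\Sigma\mathbf M)\le\eta\nu,\tag{4a}$$

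$$s\le\Big(\frac\phi\theta\Big)^{\theta}\Big(\frac{\nu}{1-\theta}\Big)^{1-\theta}.\tag{4b}$$

The proof is in Appendix A. Inequality (4b) is a three-dimensional power-cone constraint, so (4) is jointly convex in $(\mathbf\Lambda,\phi,\mathbf M,\nu,s)$. For rational $\alpha$ it is semidefinite representable [20]. For example, (4b) reads $s\le2\sqrt{\phi\nu}$ when $\alpha=2$. As $\alpha\to\infty$, it becomes $s\le\phi$, and (4) becomes the moment-only reformulation of [2], [3].

The same proof works for real vectors. If the pseudo-covariance of $\mathbf z$ is also prescribed, the theorem can therefore be applied in $\mathbb R^{2N}$.

**Corollary 1:** *For $\mathbf\Lambda\succeq\mathbf0$, the upper bound of [1, Prop. 5], namely*

$$\max\big\{\lambda-\tau:\ \mathbf Z\in\mathcal Z,\ \tau\ge0,\ \tau^2\,\mathrm{Tr}(\mathbf\Lambda\mathbf Y)^\alpha\ge\lambda^{\alpha+2}\phi^\alpha\big\},$$

*is equal to $B(\mathbf\Lambda,\phi)$.*

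*Proof:* Eliminating $\tau$ shows that the bound exceeds $\eta$ exactly when (ii) fails. Thus the bound and $B(\mathbf\Lambda,\phi)$ exceed the same numbers $\eta\in(0,1)$, and both lie in $[0,1]$. ∎

We also need an explicit form of the constraint. Factor $\bar{\mathbf C}=\bar{\mathbf S}-\bar{\mathbf u}\bar{\mathbf u}^H=\mathbf R\mathbf R^H$ with $\mathbf R$ square, and let $\mathbf r_n^H$ be the $n$-th row of $\mathbf R$. For $\lambda\in[\eta,1]$ and $\|\boldsymbol\xi\|\le1$, put $\chi(\lambda)=\lambda^{-1}(1-\eta/\lambda)^{2/\alpha}$ and

$$y_n(\lambda,\boldsymbol\xi)=\chi(\lambda)\Big[\bar C_{nn}+\lambda|\bar u_n|^2+2\sqrt{\lambda(1-\lambda)}\,\mathrm{Re}(\bar u_n^*\mathbf r_n^H\boldsymbol\xi)-\lambda|\mathbf r_n^H\boldsymbol\xi|^2\Big].\tag{5}$$

Differentiation shows that $\chi$ is largest at $\lambda_0=\min\{1,\eta/\theta\}$ and that $\lambda\chi(\lambda)$ is largest at $1$. Write $m_0=\chi(\lambda_0)$ and $m_1=\chi(1)$ for these two maxima. For $\mathbf d\ge\mathbf0$, define

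$$V(\mathbf d)=\max_{\eta\le\lambda\le1,\ \|\boldsymbol\xi\|\le1}\ \mathbf d^T\mathbf y(\lambda,\boldsymbol\xi).\tag{6}$$

**Proposition 1:** *The vectors $\mathbf y(\lambda,\boldsymbol\xi)$ are nonnegative, and $B(\mathrm D(\mathbf d),\phi)\le\eta$ if and only if $V(\mathbf d)\le\phi$. If*

$$\bar{\mathbf u}^H\bar{\mathbf S}^{-1}\bar{\mathbf u}\le\lambda_0,\tag{7}$$

*then $V(\mathbf d)=m_0\sum_nd_n\bar S_{nn}$.*

The proof is in Appendix B. In particular, $V$ is convex, positively homogeneous, and nondecreasing in each coordinate. Under (7) and $\eta\le\theta$, we recover the Gauss-type value $V(\mathbf d)=\eta^{-1}(2/(\alpha+2))^{2/\alpha}\sum_nd_nS_{nn}$ of [7]–[10].

### B. Beamforming with a Known Source-Relay Channel

Write $\mathbf A=\mathbf A(\mathbf h)$ and $\mathbf c=\mathbf c(\mathbf h)$. Semidefinite relaxation and the Charnes–Cooper substitution [21] turn (P1) into

$$\begin{aligned}\text{(R1)}:\quad\max_{\mathbf W\succeq\mathbf 0,\ \tau\ge0}\quad&\mathrm{Tr}(\mathbf A\mathbf W)\\ \text{s.t.}\quad&\tau+\mathbf b^T\mathrm{diag}(\mathbf W)=1,\qquad \mathbf c^T\mathrm{diag}(\mathbf W)\le\tau\bar p,\\ &V_k(\mathbf c\circ\mathrm{diag}(\mathbf W))\le\tau\phi_k\quad\forall k.\end{aligned}$$

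The first two constraints force $\tau>0$. By Theorem 1, each remaining constraint can be written in the form (4). Thus (R1) is a single conic program of polynomial size, and no bisection is needed.

**Theorem 2:** *Assume (2). Let $\gamma^\star$ and $\rho^\star$ be the optimal values of (P1) and (R1).*

*(a) We have $\gamma^\star\le\rho^\star$. Randomized rounding of a solution of (R1) gives a beamformer $\mathbf w$ that is always feasible for (P1) and satisfies $\mathbb E\gamma(\mathbf w,\mathbf h)\ge\frac\pi4\rho^\star$.*

*(b) If $N\le3$ or $\mathbf S_{\mathbf g}$ is aligned, then $\gamma^\star=\rho^\star$, and an optimal beamformer can be recovered deterministically.*

*(c) Fix $\alpha$, $\eta$, and $\varepsilon>0$. With $N$ and $K$ part of the input, it is NP-hard to approximate $\gamma^\star$ within a factor $\pi/4+\varepsilon$, even if all $\mathbf z_k$ have mean zero.*

The proof is in Appendix C. It uses the rounding of [16], [17], the rank reduction used in [11], and the hardness theorem of [18]. Theorem 1 is what makes these tools applicable. Since the rounding preserves every relay's power, the ratio does not deteriorate with $K$.

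### C. Robustness against Uncertainty in the Source-Relay Channel

The interference constraint in (P2) is $\max_{\mathbf h\in\mathbb U}V(\mathbf c(\mathbf h)\circ\mathbf p)\le\phi$. It is convex in $\mathbf p$, but checking it involves a non-concave maximization over $\mathbf h$. In [1], this maximization is handled by alternating optimization, which does not certify a global maximum. We instead approximate $V$ by polynomially many linear functions, chosen independently of $\mathbf h$ and $\mathbf p$.

Put $\ell_n=m_0\bar C_{nn}+m_1|\bar u_n|^2>0$, and fix an integer $J\ge1$. For each multiset $\{n_1,\dots,n_J\}$ of relays, choose a maximizer $\mathbf y$ in (6) for

$$\mathbf d'=\frac1J\sum_{j=1}^J\frac{\mathbf e_{n_j}}{\ell_{n_j}}.\tag{8}$$

An additive error of $0.1/\sqrt J$ in the objective is allowed. Let $\mathcal Y^J$ be the set of chosen vectors, so that $|\mathcal Y^J|\le N^J$.

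**Proposition 2:** *For every $\mathbf d\ge\mathbf0$,*

$$\Big(1-\frac{10}{\sqrt J}\Big)V(\mathbf d)\ \le\ \max_{\mathbf y\in\mathcal Y^J}\mathbf d^T\mathbf y\ \le\ V(\mathbf d).$$

The proof, in Appendix D, uses Maurey's sampling argument [19]. Each element of $\mathcal Y^J$ is efficiently computable. For fixed $\lambda$, (6) is a least-squares problem over a ball. By Appendix B, its value is the ratio of a concave function of $\lambda$ to the convex function $\psi$, and is therefore quasi-concave.

Given $\varepsilon\in(0,1)$, take $J=\lceil100/\varepsilon^2\rceil$ and consider

$$\begin{aligned}\text{(R2)}:\quad\max_{\mathbf W\succeq\mathbf 0,\ \tau\ge0,\ \rho}\quad&\rho\\ \text{s.t.}\quad&\tau+\mathbf b^T\mathrm{diag}(\mathbf W)=1,\\ &\mathbf h^H(\mathbf W^T\circ\mathbf S_{\mathbf g})\mathbf h\ge\rho,\qquad \mathbf c(\mathbf h)^T\mathrm{diag}(\mathbf W)\le\tau\bar p&&\forall\mathbf h\in\mathbb U,\\ &(\mathbf c(\mathbf h)\circ\mathrm{diag}(\mathbf W))^T\mathbf y\le\tau\phi_k&&\forall\mathbf h\in\mathbb U,\ \forall k,\ \forall\mathbf y\in\mathcal Y_k^J.\end{aligned}$$

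Each constraint over $\mathbb U$ has the form $\mathbf h^H\mathbf Q\mathbf h+q\ge0$, with $(\mathbf Q,q)$ linear in the variables. By the $\mathcal S$-lemma [22], it holds if and only if, for some $t\ge0$,

$$\begin{bmatrix}\mathbf Q+t\mathbf I&\mathbf Q\bar{\mathbf h}\\ \bar{\mathbf h}^H\mathbf Q&\bar{\mathbf h}^H\mathbf Q\bar{\mathbf h}+q-t\delta^2\end{bmatrix}\succeq\mathbf 0.$$

Hence (R2) is an SDP with at most $KN^J+2$ such blocks, which is polynomially many for fixed $\varepsilon$.

**Theorem 3:** *Assume (2), and let $\gamma^\star_{\mathbb U}$ be the optimal value of (P2). From a solution of (R2), one can compute a feasible beamformer $\mathbf w$ for (P2) with the following guarantees.*

*(a) If $\mathbf S_{\mathbf g}$ is aligned, then for every $\delta>0$,*

$$\min_{\mathbf h\in\mathbb U}\gamma(\mathbf w,\mathbf h)\ge(1-\varepsilon)\gamma^\star_{\mathbb U}.$$

*(b) If $\mathbf S_{\mathbf g}$ is arbitrary and $\delta<h_{\min}\triangleq\min_n|\bar h_n|$, then a randomized construction gives*

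$$\mathbb E\min_{\mathbf h\in\mathbb U}\gamma(\mathbf w,\mathbf h)\ge\frac\pi4(1-\varepsilon)\Big(1-\frac{\delta}{h_{\min}}\Big)^2\gamma^\star_{\mathbb U}.$$

*If every CUE satisfies (7), then each $\mathcal Y_k^J$ can be replaced by the single vector $m_0\,\mathrm{diag}(\bar{\mathbf S}_k)$, and (a) and (b) hold with $\varepsilon=0$.*

The proof is in Appendix E. Outside case (7), the exponent $J$ is large, so the theorem is a complexity result rather than a practical algorithm.

## IV. Comparison with the Earlier Design

Algorithm 1 of [1] solves the moment-only design for various targets $\tilde\eta\in[\eta,1]$ and tests each candidate against the bound in Corollary 1. The test is exact, but the family of candidates can miss all good beamformers.

**Proposition 3:** *For every $\eta\in(0,1/2)$, there is an instance of (P1) with $N=\alpha=2$ and $K=1$ that has the following property. Every candidate of [1, Algorithm 1] that passes its test has SNR at most $\eta$, whereas Theorem 2 gives SNR at least $1/47$.*

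*Proof:* Take $\mathbf h=(1,1)^T$, $\mathbf S_{\mathbf g}=\mathbf I$, $\bar p=\phi=1$, $\mathbf u=(0,\sqrt{8-4\eta})^T$, and $\mathbf S=\mathbf I+\mathbf u\mathbf u^H$. Then

$$\bar{\mathbf C}=\mathrm D(2,\eta),\qquad|\bar u_2|^2=18-9\eta,\qquad m_0=\frac1{4\eta},\qquad m_1<1.$$

With $\mathbf d=2\mathbf p$, the SNR equals $(d_1+d_2)/(2+d_1+d_2)$. By (5),

$$V(\mathbf e_2)\le\Big(\sqrt{m_0\bar C_{22}}+\sqrt{m_1}\,|\bar u_2|\Big)^2<\Big(\frac12+\sqrt{18}\Big)^2<23.$$

So $\mathbf d=(0,1/23)^T$ is feasible and has SNR $1/47$. Theorem 2(b) returns an optimal beamformer, which is at least as good.

The moment-only design [1, (12)] imposes (4a) with $s=1$, target $\tilde\eta$, and the moment matrix $\mathbf\Sigma_{\mathbf z}$ of $\mathbf z$. Let

$$\mathbf Z=\begin{bmatrix}\mathbf I+\tilde\eta\mathbf u\mathbf u^H&\tilde\eta\mathbf u\\ \tilde\eta\mathbf u^H&\tilde\eta\end{bmatrix},\qquad\text{so that}\quad \mathbf 0\preceq\mathbf Z\preceq\mathbf\Sigma_{\mathbf z}.$$

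The inequality $\tilde\eta\nu\ge\mathrm{Tr}(\mathbf Z\mathbf M)$ gives $d_1+(1+\tilde\eta|u_2|^2)d_2\le\tilde\eta$. The point $\mathbf d=(\tilde\eta,0)^T$ is feasible, with $\mathbf M=\tilde\eta\mathbf e_1\mathbf e_1^T$ and $\nu=1$. It is therefore the unique maximizer of $d_1+d_2$, so every candidate switches off relay 2.

Finally, $V(\mathbf e_1)\ge y_1(\lambda_0,\mathbf 0)=1/(2\eta)$. A candidate that passes the test thus has $d_1\le2\eta$, and its SNR is at most $\eta$. ∎

The loss $1/(47\eta)$ is unbounded as $\eta\to0$, and it exceeds 13 dB at $\eta=10^{-3}$. The example also shows the value of knowing the mean. A Gauss-type bound based only on $\mathbb E|z_2|^2$ would replace $V(\mathbf e_2)<23$ by $m_0\bar S_{22}>3/\eta$.

## V. Conclusion

For channels that are $\alpha$-unimodal about the origin and have nondegenerate moments, the distributionally robust interference constraint has an exact conic form. This determines the approximation threshold of the beamforming problem with a known source-relay channel to be $\pi/4$. It also gives an approximation scheme for uncertainty in both hops when the relay-destination channels are uncorrelated. We have not determined whether the two-hop constraint has an exact polynomial-size form when (7) fails, or whether Theorem 1 extends to a mode away from the origin.

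## Appendix

### A. Proof of Theorem 1

For $\phi,\nu>0$, the weighted arithmetic-geometric mean inequality gives

$$\min_{r>0}\big(\phi r+\nu r^{-\alpha/2}\big)=\Big(\frac\phi\theta\Big)^{\theta}\Big(\frac\nu{1-\theta}\Big)^{1-\theta}.\tag{9}$$

The minimum is attained at $r_*=(\alpha\nu/(2\phi))^{2/(\alpha+2)}$.

*(i) implies (ii).* Suppose that some $\mathbf Z\in\mathcal Z$ has $\lambda>\eta$ and $\mathrm{Tr}(\mathbf\Lambda\mathbf Y)>\phi\psi(\lambda)$. After multiplying $\mathbf Z$ by a number slightly below one, we may also assume that $\lambda<1$. Put $r=\mathrm{Tr}(\mathbf\Lambda\mathbf Y)/(\lambda\phi)$. Then $r>(1-\eta/\lambda)^{-2/\alpha}$, and hence $\lambda f(r)>\eta$.

We realize $\mathbf Z$ by a measure on the quadric $\mathbf x^H\mathbf\Lambda\mathbf x=r\phi$. The construction is a form of the rank-one decomposition of [14], which was used for Chebyshev bounds in [15]. Let $\mathbf Q$ be block diagonal with blocks $\mathbf\Lambda$ and $-r\phi$, so that $\mathrm{Tr}(\mathbf Q\mathbf Z)=0$. Write $\mathbf Z^{1/2}\mathbf Q\mathbf Z^{1/2}=\mathbf E\mathbf\Gamma\mathbf E^H$, with $\mathbf E$ unitary and $\mathbf\Gamma$ diagonal. For $\boldsymbol\sigma\in\{\pm1\}^{N+1}$, set $\mathbf v_{\boldsymbol\sigma}=\mathbf Z^{1/2}\mathbf E\boldsymbol\sigma$. Then

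$$\mathbf v_{\boldsymbol\sigma}^H\mathbf Q\mathbf v_{\boldsymbol\sigma}=\mathrm{Tr}\,\mathbf\Gamma=0,\qquad 2^{-(N+1)}\sum_{\boldsymbol\sigma}\mathbf v_{\boldsymbol\sigma}\mathbf v_{\boldsymbol\sigma}^H=\mathbf Z.$$

For each $\mathbf v_{\boldsymbol\sigma}=(\mathbf a,t)$ with last coordinate $t\ne0$, place mass $2^{-(N+1)}|t|^2$ at $\mathbf a/t$. The resulting measure $\mu_1$ has total mass $\lambda$, is supported on the quadric, and has a moment matrix $\mathbf Z_1\preceq\mathbf Z$.

The matrix $(\mathbf\Sigma-\mathbf Z_1)/(1-\lambda)$ is positive semidefinite with last diagonal entry one. It is therefore the moment matrix of a possibly degenerate Gaussian distribution $\mu_2$. The distribution $\mu_1+(1-\lambda)\mu_2$ has moment matrix $\mathbf\Sigma$. Now (3) gives $B(\mathbf\Lambda,\phi)\ge\lambda f(r)>\eta$, so (i) fails.

*(ii) implies (iii).* With $\beta=2/\alpha$, we have

$$\psi''(\lambda)=\beta(\beta+1)\eta^2\lambda^{\beta-1}(\lambda-\eta)^{-\beta-2}>0\qquad(\lambda>\eta).$$

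Hence the sets

$$\{(\lambda,\mathrm{Tr}(\mathbf\Lambda\mathbf Y)):\mathbf Z\in\mathcal Z\}\qquad\text{and}\qquad\{(\lambda,v):\lambda>\eta,\ v>\phi\psi(\lambda)\}$$

are convex, and they are disjoint by (ii). Their projections on the first axis both contain $(\eta,1)$, so a separating line cannot be vertical. The second set is unbounded upward and thus lies above the line. We obtain $a_0,a_1$ such that

$$\mathrm{Tr}(\mathbf\Lambda\mathbf Y)\le a_0+a_1\lambda\quad\forall\mathbf Z\in\mathcal Z,\qquad\qquad a_0+a_1\lambda\le\phi\psi(\lambda)\quad\forall\lambda>\eta.\tag{10}$$

Letting $\lambda\to\infty$ gives $a_1\le\phi$. If $a_0<\beta\eta\phi$, replace $(a_0,a_1)$ by $(\beta\eta\phi,\phi)$. The first inequality in (10) is preserved because $\lambda\ge0$ on $\mathcal Z$. The second holds because $\psi(\lambda)\ge\lambda+\beta\eta$, by Bernoulli's inequality. We may therefore assume that $\nu\triangleq a_0/\eta\ge\beta\phi$, which means that $r_*\ge1$ in (9).

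Put $s=a_1+\nu$. Divide the second inequality in (10) by $\lambda$, and substitute $r=(1-\eta/\lambda)^{-\beta}$. This gives

$$s\le\phi r+\nu r^{-\alpha/2}\qquad\forall r>1.$$

By continuity, the inequality also holds at $r=r_*$, which proves (4b).

Now let $\mathbf Q$ be block diagonal with blocks $\mathbf\Lambda$ and $\nu-s=-a_1$. Let $\mathbf P_+$ be the positive part of $\mathbf\Sigma^{1/2}\mathbf Q\mathbf\Sigma^{1/2}$, and let $\mathbf\Pi$ be the orthogonal projection onto its range. Applying (10) to $\mathbf Z=\mathbf\Sigma^{1/2}\mathbf\Pi\mathbf\Sigma^{1/2}\in\mathcal Z$ gives $\mathrm{Tr}\,\mathbf P_+\le a_0=\eta\nu$. Hence $\mathbf M=\mathbf\Sigma^{-1/2}\mathbf P_+\mathbf\Sigma^{-1/2}$ satisfies (4a).

*(iii) implies (i).* If $\nu=0$, then $\mathbf M=\mathbf0$ by (2). In that case $\mathbf\Lambda\preceq\mathbf0$ and $B(\mathbf\Lambda,\phi)=0$.

Suppose that $\nu>0$. Let $q(\mathbf x)\ge0$ be the quadratic form of $\mathbf M$ at $(\mathbf x,1)$, and put $r=\mathbf x^H\mathbf\Lambda\mathbf x/\phi$. Whenever $r\ge1$, (4) and (9) give

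$$q(\mathbf x)\ge\phi r+\nu-s\ge\nu(1-r^{-\alpha/2}).$$

Thus $q(\mathbf x)\ge\nu f(r)$ for all $\mathbf x$. Taking expectations yields $\mathbb Ef(r)\le\mathrm{Tr}(\mathbf\Sigma\mathbf M)/\nu\le\eta$. ∎

### B. Proof of Proposition 1

We have $\mathbf\Sigma=\mathbf L\mathbf L^H$, where $\mathbf L=\begin{bmatrix}\mathbf R&\bar{\mathbf u}\\ \mathbf0&1\end{bmatrix}$ is invertible. So $\mathbf Z\in\mathcal Z$ exactly when $\mathbf\Sigma-\mathbf Z=\mathbf L\mathbf P\mathbf L^H$ for some $\mathbf0\preceq\mathbf P\preceq\mathbf I$. The last diagonal entry of $\mathbf P$ is then $1-\lambda$.

For $\|\boldsymbol\xi\|\le1$, take $\mathbf P=\mathbf v\mathbf v^H$ with $\mathbf v=(-\sqrt\lambda\,\boldsymbol\xi,\sqrt{1-\lambda})$. This gives an element of $\mathcal Z$ whose upper left block is

$$\mathbf Y(\lambda,\boldsymbol\xi)=\bar{\mathbf S}-\mathbf a\mathbf a^H,\qquad\mathbf a=\sqrt{1-\lambda}\,\bar{\mathbf u}-\sqrt\lambda\,\mathbf R\boldsymbol\xi.$$

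Expanding the diagonal shows that $\mathbf y(\lambda,\boldsymbol\xi)=\chi(\lambda)\,\mathrm{diag}(\mathbf Y(\lambda,\boldsymbol\xi))\ge\mathbf0$.

Conversely, let $\mathbf Z\in\mathcal Z$ have $\eta<\lambda<1$. Let $\mathbf v$ be the last column of $\mathbf P$ divided by $\sqrt{1-\lambda}$. Taking a Schur complement gives $\mathbf v\mathbf v^H\preceq\mathbf P\preceq\mathbf I$. So $\mathbf v$ has the form above, and $\mathbf Y\preceq\mathbf Y(\lambda,\boldsymbol\xi)$. If $\lambda=1$, then $\mathbf Y\preceq\bar{\mathbf S}=\mathbf Y(1,\mathbf0)$.

Since $\chi=1/\psi$ on $(\eta,1]$ and $\chi(\eta)=0$, it follows that

$$V(\mathbf d)=\max_{\eta<\lambda\le1}\frac{G(\lambda)}{\psi(\lambda)},$$

where $G(\lambda)$ is the maximum of $\mathrm{Tr}(\mathrm D(\mathbf d)\mathbf Y)$ over the elements of $\mathcal Z$ with last diagonal entry $\lambda$. The function $G$ is concave because $\mathcal Z$ is convex. The claimed equivalence now follows from Theorem 1(ii).

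Finally, $V(\mathbf d)\le m_0\sum_nd_n\bar S_{nn}$ always holds, since $\mathbf Y\preceq\bar{\mathbf S}$. Under (7), the matrix $\begin{bmatrix}\bar{\mathbf S}&\bar{\mathbf u}\\ \bar{\mathbf u}^H&\lambda_0\end{bmatrix}$ belongs to $\mathcal Z$ and attains this value. ∎

### C. Proof of Theorem 2

A feasible $\mathbf w$ for (P1) gives the feasible point $(\tau\mathbf w\mathbf w^H,\tau)$ of (R1), with $\tau=1/(1+\mathbf b^T\mathbf p)$ and the same objective value. Hence $\gamma^\star\le\rho^\star$.

Let $(\mathbf W,\tau)$ solve (R1). Put $\mathbf X=\mathbf W/\tau$ and $\mathbf p^\star=\mathrm{diag}(\mathbf X)$. By Proposition 1, every $\mathbf w$ with $|w_n|^2=p_n^\star$ is feasible for (P1). Its SNR is $\tau\mathbf w^H\mathbf A\mathbf w$, while $\rho^\star=\tau\mathrm{Tr}(\mathbf A\mathbf X)$.

*(a)* Switch off the relays with $p_n^\star=0$. On the remaining ones, put $\hat X_{ij}=X_{ij}/\sqrt{p_i^\star p_j^\star}$. Draw $\boldsymbol\zeta\sim\mathcal{CN}(\mathbf0,\hat{\mathbf X})$, and set $\sigma_n=\zeta_n/|\zeta_n|$ and $w_n=\sqrt{p_n^\star}\,\sigma_n$.

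With $\kappa=\mathbb E|\zeta_n|=\sqrt\pi/2$, Gaussian regression gives $\mathbb E[\boldsymbol\sigma\boldsymbol\zeta^H]=\kappa\hat{\mathbf X}$. Therefore

$$\mathbf0\preceq\mathbb E\big[(\boldsymbol\sigma-\kappa\boldsymbol\zeta)(\boldsymbol\sigma-\kappa\boldsymbol\zeta)^H\big]=\mathbb E[\boldsymbol\sigma\boldsymbol\sigma^H]-\frac\pi4\hat{\mathbf X}.$$

Thus $\mathbb E[\mathbf w\mathbf w^H]\succeq\frac\pi4\mathbf X$. Since $\mathbf A\succeq\mathbf0$, part (a) follows.

*(b)* If $\mathbf S_{\mathbf g}$ is aligned, take $w_n=\sqrt{p_n^\star}\,\omega_ne^{-\mathrm i\arg h_n}$. Then

$$\mathbf w^H\mathbf A\mathbf w=\sum_{i,j}|A_{ij}|\sqrt{p_i^\star p_j^\star}\ge\mathrm{Tr}(\mathbf A\mathbf X).$$

Next, let $N\le3$. Suppose that $\mathbf X=\mathbf F\mathbf F^H$, where $\mathbf F$ has $r\ge2$ independent columns. The Hermitian matrices of order $r$ form a real vector space of dimension $r^2>N$. So there is a nonzero Hermitian $\mathbf H$ with $\mathrm{diag}(\mathbf F\mathbf H\mathbf F^H)=\mathbf0$.

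The matrices $\mathbf F(\mathbf I+t\mathbf H)\mathbf F^H$ all have the same diagonal and are positive semidefinite for small $|t|$. By optimality, the objective does not depend on $t$. Moving $t$ until $\mathbf I+t\mathbf H$ first becomes singular lowers the rank. Repeating this step gives an optimal $\mathbf X=\mathbf w\mathbf w^H$.

*(c)* Briët, Regev, and Saket [18, Thm. 1.3] proved that, for every $\varepsilon>0$, it is NP-hard to approximate the $\ell_2\to\ell_1$ norm of a complex matrix $\mathbf F$ within a factor greater than $\sqrt{\pi/4}+\varepsilon$. The square of this norm is

$$\mathrm{OPT}=\max_{|x_n|\le1}\mathbf x^H\mathbf A_0\mathbf x,\qquad\mathbf A_0=\mathbf F\mathbf F^H.$$

Hence OPT is NP-hard to approximate within any constant factor above $\pi/4$.

Given $\mathbf A_0\ne\mathbf0$ and a small rational $\epsilon'>0$, take

$$\mathbf h=\mathbf1,\qquad K=N,\qquad\phi_k=1,\qquad\mathbf u_k=\mathbf0,\qquad\mathbf S_k=\mathbf e_k\mathbf e_k^T+\frac{\epsilon'}N\mathbf I.$$

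Conditions (2) and (7) hold. By Proposition 1, the interference constraints are

$$p_k+\frac{\epsilon'}N\sum_np_n\le a\triangleq\frac{\theta}{2m_0}\qquad\forall k.$$

Choose $\bar p\ge2Na$, and set $\mathbf S_{\mathbf g}=\sigma\mathbf A_0$ for a rational $\sigma>0$ with $\sigma a\,\mathrm{Tr}\,\mathbf A_0\le\epsilon'$.

Every feasible beamformer has $\max_np_n\le a$. Every beamformer with $\max_np_n\le a/(1+\epsilon')$ is feasible. On the feasible set, the denominator in (1) lies in $[1,1+\epsilon']$. Therefore

$$\frac{\sigma a\,\mathrm{OPT}}{(1+\epsilon')^2}\le\gamma^\star\le\sigma a\,\mathrm{OPT}.$$

Taking $\epsilon'$ small enough in terms of $\varepsilon$ proves (c). ∎

### D. Proof of Proposition 2

The upper bound is immediate. For the lower bound, we may assume by homogeneity that $\boldsymbol\ell^T\mathbf d=1$. Averaging the values of (6) at $(\lambda_0,\mathbf0)$ and $(1,\mathbf0)$ gives $V(\mathbf d)\ge1/2$.

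Consider the real Hilbert space $\mathbb R^2\times\mathbb C^N\times\mathbb C^{N\times N}$, with the real part of the standard inner product. By (5), we have $y_n(\lambda,\boldsymbol\xi)=\langle\Phi_n,\Omega(\lambda,\boldsymbol\xi)\rangle$, where

$$\Phi_n=\Big(m_0\bar C_{nn},\ \ m_1|\bar u_n|^2,\ \ 2\sqrt{m_0m_1}\,\bar u_n\mathbf r_n,\ \ m_0\mathbf r_n\mathbf r_n^H\Big),$$

$$\Omega(\lambda,\boldsymbol\xi)=\chi(\lambda)\Big(\frac1{m_0},\ \ \frac\lambda{m_1},\ \ \sqrt{\frac{\lambda(1-\lambda)}{m_0m_1}}\,\boldsymbol\xi,\ \ -\frac{\lambda}{m_0}\boldsymbol\xi\boldsymbol\xi^H\Big).$$

Put $a=m_0\bar C_{nn}$ and $a'=m_1|\bar u_n|^2$. Since $\|\mathbf r_n\|^2=\bar C_{nn}$, we get

$$\|\Phi_n\|^2=2a^2+4aa'+a'^2\le2\ell_n^2.$$

Since $\chi\le m_0$ and $\lambda\chi\le m_1$, we also get

$$\|\Omega\|^2\le1+1+(1-\lambda)+\lambda^2\le3.$$

Write $\Phi(\mathbf d)=\sum_nd_n\Phi_n$. Draw $n_1,\dots,n_J$ independently with $\Pr(n_j=n)=d_n\ell_n$, and form $\mathbf d'$ as in (8). Then $\Phi(\mathbf d')$ is the average of $J$ independent vectors, each with mean $\Phi(\mathbf d)$ and squared norm at most $2$. Hence some multiset satisfies

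$$\|\Phi(\mathbf d)-\Phi(\mathbf d')\|\le\sqrt{2/J}.$$

Let $\Omega^\star$ be optimal for $\mathbf d$. Let $\Omega'$ correspond to the vector $\mathbf y'\in\mathcal Y^J$ chosen for this $\mathbf d'$. Then $\langle\Phi(\mathbf d'),\Omega^\star-\Omega'\rangle\le0.1/\sqrt J$, and so

$$V(\mathbf d)-\mathbf d^T\mathbf y'=\langle\Phi(\mathbf d),\Omega^\star-\Omega'\rangle\le2\sqrt3\,\sqrt{\frac2J}+\frac{0.1}{\sqrt J}<\frac5{\sqrt J}\le\frac{10}{\sqrt J}V(\mathbf d).\qquad∎$$

### E. Proof of Theorem 3

For $\mathbf W=\mathbf w\mathbf w^H$, we have $\mathbf h^H(\mathbf W^T\circ\mathbf S_{\mathbf g})\mathbf h=\mathbf w^H\mathbf A(\mathbf h)\mathbf w$. Together with the upper bound in Proposition 2, this shows that (R2) is a relaxation of (P2).

Let $(\mathbf W,\tau,\rho)$ solve (R2), so that $\rho\ge\gamma^\star_{\mathbb U}$. Put $\mathbf X=\mathbf W/\tau$ and $\mathbf p^\star=\mathrm{diag}(\mathbf X)$. Take any $\tilde{\mathbf w}$ with $|\tilde w_n|^2\le p_n^\star$, and set $\mathbf w=\sqrt{1-\varepsilon}\,\tilde{\mathbf w}$. The lower bound in Proposition 2 and the monotonicity of $V_k$ show that $\mathbf w$ is feasible for (P2). Moreover,

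$$\min_{\mathbf h\in\mathbb U}\gamma(\mathbf w,\mathbf h)\ge(1-\varepsilon)\,\tau\min_{\mathbf h\in\mathbb U}\tilde{\mathbf w}^H\mathbf A(\mathbf h)\tilde{\mathbf w}.\tag{11}$$

Under (7), the single vector in the statement represents $V_k$ exactly, so these facts hold with $\varepsilon=0$. It remains to choose $\tilde{\mathbf w}$.

*(a)* Let $G_{ij}=\sqrt{p_i^\star p_j^\star}\,|[\mathbf S_{\mathbf g}]_{ij}|$. The matrix $\mathbf G$ is positive semidefinite because $\mathbf S_{\mathbf g}$ is aligned. Put $\bar v_n=|\bar h_n|$. Let $\mathbf v^\star$ minimize $\mathbf v^T\mathbf G\mathbf v$ over the real vectors $\mathbf v\ge\mathbf0$ with $\|\mathbf v-\bar{\mathbf v}\|\le\delta$.

The vector with entries $v_n^\star e^{\mathrm i\arg\bar h_n}$ lies in $\mathbb U$, and $|X_{ij}|\le\sqrt{p_i^\star p_j^\star}$. Hence

$$\rho/\tau\le\mathbf v^{\star T}\mathbf G\mathbf v^\star.$$

Slater's condition holds since $\delta>0$. So there is $\mu\ge0$ such that $\mu(\|\mathbf v^\star-\bar{\mathbf v}\|-\delta)=0$ and

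$$(\mathbf G\mathbf v^\star)_n\ge\mu(\bar v_n-v_n^\star)\quad\forall n,\qquad\text{with equality whenever }v_n^\star>0.$$

Set $t_n=1$ where equality holds. At every other index we have $v_n^\star=0$, and we set $t_n=\mu\bar v_n/(\mathbf G\mathbf v^\star)_n\in[0,1)$. Let $\mathbf G'=\mathrm D(\mathbf t)\mathbf G\mathrm D(\mathbf t)\succeq\mathbf0$. Since $\mathrm D(\mathbf t)\mathbf v^\star=\mathbf v^\star$, we obtain

$$\mathbf G'\mathbf v^\star=\mu(\bar{\mathbf v}-\mathbf v^\star),\qquad\mathbf v^{\star T}\mathbf G'\mathbf v^\star=\mathbf v^{\star T}\mathbf G\mathbf v^\star.$$

The first identity and complementary slackness are sufficient conditions for $\mathbf v^\star$ to minimize the convex function $\mathbf v^H\mathbf G'\mathbf v$ over the whole complex ball $\|\mathbf v-\bar{\mathbf v}\|\le\delta$.

Choose $\tilde w_n=t_n\sqrt{p_n^\star}\,\omega_ne^{-\mathrm i\arg\bar h_n}$. For $\mathbf h\in\mathbb U$, the vector with entries $v_n=h_ne^{-\mathrm i\arg\bar h_n}$ lies in this ball. Therefore

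$$\tilde{\mathbf w}^H\mathbf A(\mathbf h)\tilde{\mathbf w}=\mathbf v^H\mathbf G'\mathbf v\ge\mathbf v^{\star T}\mathbf G\mathbf v^\star\ge\rho/\tau.$$

Now (11) proves (a).

*(b)* We construct two vectors with moduli $\sqrt{p_n^\star}$. The first is the rounding of $\mathbf X$ from Appendix C. Its expected value in the quadratic form $\mathbf A(\bar{\mathbf h})$ is at least $\frac\pi4\mathrm{Tr}(\mathbf A(\bar{\mathbf h})\mathbf X)\ge\frac\pi4\rho/\tau$.

For the second, choose the phases one at a time, so that the cross terms between each new coordinate and the earlier ones have a nonnegative sum. Its value is at least $\sum_np_n^\star b_n|\bar h_n|^2\ge h_{\min}^2\mathbf b^T\mathbf p^\star$.

Let $\tilde{\mathbf w}$ be the better of the two, and put $a=\|\mathbf S_{\mathbf g}^{1/2}(\tilde{\mathbf w}\circ\bar{\mathbf h})\|$. Then $\mathbb Ea^2\ge\frac\pi4\rho/\tau$, and $a^2\ge h_{\min}^2\mathbf b^T\mathbf p^\star$ always holds. For $\|\boldsymbol\Delta\|\le\delta$, the triangle and Cauchy–Schwarz inequalities give

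$$\|\mathbf S_{\mathbf g}^{1/2}(\tilde{\mathbf w}\circ\boldsymbol\Delta)\|\le\sum_n|\Delta_n|\sqrt{b_np_n^\star}\le\delta\sqrt{\mathbf b^T\mathbf p^\star}\le\frac{\delta}{h_{\min}}\,a.$$

Hence $\tilde{\mathbf w}^H\mathbf A(\mathbf h)\tilde{\mathbf w}\ge(1-\delta/h_{\min})^2a^2$ for all $\mathbf h\in\mathbb U$. Taking expectations in (11) proves (b). ∎

## References

[1] S. Gong, S. X. Wu, A. M.-C. So, and X. Huang, "Distributionally robust collaborative beamforming in D2D relay networks with interference constraints," *IEEE Trans. Wireless Commun.*, vol. 16, 2017.

[2] S. Zymler, D. Kuhn, and B. Rustem, "Distributionally robust joint chance constraints with second-order moment information," *Math. Program.*, vol. 137, pp. 167–198, 2013.

[3] Q. Li, A. M.-C. So, and W.-K. Ma, "Distributionally robust chance-constrained transmit beamforming for multiuser MISO downlink," in *Proc. IEEE ICASSP*, 2014, pp. 3479–3483.

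[4] R. A. Olshen and L. J. Savage, "A generalized unimodality," *J. Appl. Probab.*, vol. 7, pp. 21–34, 1970.

[5] B. P. G. Van Parys, P. J. Goulart, and D. Kuhn, "Generalized Gauss inequalities via semidefinite programming," *Math. Program.*, vol. 156, pp. 271–302, 2016.

[6] B. Li, R. Jiang, and J. L. Mathieu, "Ambiguous risk constraints with moment and unimodality information," *Math. Program.*, vol. 173, pp. 151–192, 2019.

[7] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*. Academic Press, 1988.

[8] B. Stellato, "Data-driven chance constrained optimization," Master's thesis, ETH Zürich, 2014.

[9] C. Shang, H. Ye, D. Huang, and S. X. Ding, "From generalized Gauss bounds to distributionally robust fault detection with unimodality information," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[10] D. A. Bedin, "Gauss inequality for star-unimodal random vectors: A direct proof and sharpness," arXiv:2612.28432, 2026.

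[11] J. Li, A. P. Petropulu, and H. V. Poor, "On cooperative beamforming based on second-order statistics of channel state information," arXiv:1005.5412, 2010.

[12] M. Hong, Z. Xu, M. Razaviyayn, and Z.-Q. Luo, "Joint user grouping and linear virtual beamforming: Complexity, algorithms and approximation bounds," arXiv:1209.4683, 2012.

[13] S. X. Wu, S. X.-Y. Ni, J. Li, and A. M.-C. So, "Quartic perturbation-based outage-constrained robust design in two-hop one-way relay networks," arXiv:2101.06907, 2021.

[14] J. F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions," *Math. Oper. Res.*, vol. 28, pp. 246–267, 2003.

[15] L. Vandenberghe, S. Boyd, and K. Comanor, "Generalized Chebyshev bounds via semidefinite programming," *SIAM Rev.*, vol. 49, pp. 52–64, 2007.

[16] S. Zhang and Y. Huang, "Complex quadratic optimization and semidefinite programming," *SIAM J. Optim.*, vol. 16, pp. 871–890, 2006.

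[17] A. M.-C. So, J. Zhang, and Y. Ye, "On approximating complex quadratic optimization problems via semidefinite programming relaxations," *Math. Program.*, vol. 110, pp. 93–110, 2007.

[18] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory Comput.*, vol. 13, 2017. Theorem numbering follows arXiv:1412.4413.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[20] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. SIAM, 2001.

[21] A. Charnes and W. W. Cooper, "Programming with linear fractional functionals," *Naval Res. Logist. Quart.*, vol. 9, pp. 181–186, 1962.

[22] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Rev.*, vol. 49, pp. 371–418, 2007.
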